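\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\Pr}{\mathbb P}
\newcommand{\Exp}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\id}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\title{Testing by betting on credit:\\ a short proof of the curve-crossing bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A statistician who bets one dollar against a null hypothesis may reject it at level $\alpha$ once that dollar has grown to $1/\alpha$. Wang, Koolen and Ramdas allowed the statistician to borrow, and found the worst-case null probability that the wealth $W_t$ ever reaches a curve $g(L_t)$ of the total debt. We give a short proof of both halves of their theorem. First, for the upper bound, we apply optional stopping under a fixed credit limit and sort the rejecting paths by their debt. The formula then comes out by separation of variables, and no supermartingale has to be designed for $g$. Second, for tightness, we adapt a construction of Koolen, P\'erez-Ortiz and Lardy, which reduces the matter to multiplying the losing probabilities of independent bets.
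\end{abstract}

\section{Introduction}

At a fair table, the winners are paid by the losers. The losers can pay no more than they brought or were lent. In this paper, we show that this bookkeeping is enough to determine the price of borrowing in \emph{testing by betting} \citep{shafer,ramdas}.

A statistician who tests by betting starts with one dollar, gambles at odds set by the null hypothesis, and reports the resulting wealth as evidence. Without borrowing, the wealth is a nonnegative supermartingale (NSM) under the null, and the inequality of \citet{ville} justifies the rejection threshold $1/\alpha$. With borrowing, the threshold has to rise with the debt. The main theorem of \citet[Theorem~3.1]{wkr} gives the exact worst-case type 1 error of such a threshold.

We recall their game and the earlier arguments in Section~\ref{sec:game}. The theorem is stated and proved in full in Section~\ref{sec:main}.

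\section{Testing by betting with borrowed money}\label{sec:game}

\subsection{Background: The game and the earlier proofs}

We work with the game of \citet[Definition~2.2]{wkr} under the hypotheses of their theorem: the null holds, and debts are not repaid during play.

\begin{definition}[Betting with borrowing]\label{def:game}
On a probability space with filtration $\{\cF_t\}_{t\ge0}$, an \emph{instance} of the game consists of predictable loans $\beta_t\ge0$ and adapted per-unit payoffs $B_t\ge0$ with $\Exp(B_t\mid\cF_{t-1})\le1$, for $t\ge1$. Statistician's \emph{wealth} and \emph{liabilities} start at $W_0=1$ and $L_0=0$, and evolve by
\[
W_t=(W_{t-1}+\beta_t)B_t,\qquad L_t=L_{t-1}+\beta_t .
\]
\end{definition}

To bound the probability that $W_t\ge g(L_t)$ for some $t$, \citet[Appendix~A.3]{wkr} introduce a process that has the answer built in,
\begin{equation}\label{eqn:K}
K_t=1-\left(1-\frac{W_t}{g(L_t)}\right)\exp\left(-\int_{L_t}^\infty\frac{\dd\ell}{g(\ell)}\right),
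\end{equation}
and verify that it is an NSM when stopped at the crossing. For tightness, they prove an anti-concentration lemma for almost submartingales. They apply it to $\{K_t\}$ in a particular instance, which requires control of the drift, the multiplicative jumps and the limit of that process.

The closest other work is that of \citet{kpl}, who treat supermartingales bounded below by a \emph{deterministic} function of time. Their upper bound rests on the prototype of \eqref{eqn:K}. Their lower bound comes from the ``floor-hugger'' martingale, which in each round either jumps to the threshold or falls to the floor.

The same formula also arises in continuous time, as an identity for processes of class $(\Sigma)$; see \citet[Theorem~3.2]{nik} and \citet[Corollary~2.4]{cnp}, and compare the drawdown formula of \citet{leh}. In the present language, those identities concern liabilities that grow continuously and only at zero wealth, and wealth that never jumps upwards. The class $(\Sigma)$ proofs also use martingales of the form \eqref{eqn:K}.

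\subsection{Our contribution: Sorting the paths by debt}

Our proof uses neither the process \eqref{eqn:K} nor an anti-concentration lemma.

\begin{itemize}
\item For the inequality, the only martingale argument is that a bettor with credit limit $c$ can do no better than a bettor who starts with $1+c$ dollars and never borrows. This constrains the law of one random variable, \emph{the debt at the time of rejection}. Written in terms of quantiles, the constraint gives $(1-u)y'\ge g(y)$ for an explicit function $y$, and integrating this produces the bound.
\item For tightness, Statistician borrows a fixed small amount per round and places independent all-or-nothing bets. This is the floor-hugger of \citet[Section~2.1]{kpl} adapted to the present game, and the idea is theirs.
\end{itemize}

The first argument also has familiar ingredients. Cutting a process off before a predictable increasing process passes a level is the device behind the inequality of \citet{len}. Integrated quantile functions are a classical tool for martingale maxima \citep{bd,ceo}. Finally, we take from \citet[Section~6.1]{wkr} the observation that the prefactor in their bound amounts to extending $g$ linearly over one more unit interval.

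\subsection{Notations}

We call $W_t-L_t$ the \emph{net wealth} and write $h(\ell)=g(\ell)-\ell$ for the threshold that it must reach. We set $\inf\emptyset=\infty$ and $e^{-\infty}=0$, and write $\Exp(X;A)$ for the integral of $X$ over the event $A$. From martingale theory we need only the optional stopping theorem: for an NSM $\{M_t\}$ and any stopping time $\tau$,
\begin{equation}\label{eqn:os}\tag{O.S.}
\Exp(M_\tau;\ \tau<\infty)\le\Exp M_0 .
\end{equation}

\section{Curve-crossing probability from credit limits}\label{sec:main}

The following is Theorem~3.1 of \citet{wkr}. The loans need not be integrable, $g$ need not be continuous, and the integral may diverge.

\begin{theorem}\label{thm:main}
Let $g:[0,\infty)\to[1,\infty)$ be such that $h(\ell)=g(\ell)-\ell$ is non-decreasing. In every instance of Definition~\ref{def:game},
\begin{equation}\label{eqn:bound}
p:=\Pr(\exists t,\ W_t\ge g(L_t))\le1-\frac{g(0)-1}{g(0)}\exp\left(-\int_0^\infty\frac{\dd\ell}{g(\ell)}\right).
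\end{equation}
Moreover, for each such $g$, the supremum of $p$ over all instances equals the right-hand side.
\end{theorem}

\begin{proof}[Part I: The inequality]
We may assume $g(0)>1$, as otherwise the bound is $1$. For $\ell\in[-1,0)$, put $h(\ell)=g(0)$ and $g(\ell)=\ell+g(0)$. Then $h$ is non-decreasing, $h>1$ and $g>0$ on $[-1,\infty)$. Since $\int_{-1}^0\dd\ell/g(\ell)=\log\frac{g(0)}{g(0)-1}$, the claim \eqref{eqn:bound} is equivalent to
\begin{equation}\label{eqn:goal}
\int_0^p\frac{\dd u}{1-u}\le\int_{-1}^\infty\frac{\dd\ell}{g(\ell)} .
\end{equation}

\underline{Step 1: Imposing a credit limit.}
Fix $c\ge0$ and let $M_t=(W_t-L_t+c)\id_{\{L_t\le c\}}\ge0$. As $\{L_t\}$ is predictable and non-decreasing,
\[
\Exp(M_t\mid\cF_{t-1})\le(W_{t-1}-L_{t-1}+c)\id_{\{L_t\le c\}}\le M_{t-1},
\]
so $\{M_t\}$ is an NSM with $M_0=1+c$. Let $\tau=\inf\{t:W_t\ge g(L_t)\}$, and let $\Lambda=L_\tau$ be the debt at rejection, with $\Lambda=\infty$ if $\tau=\infty$. On $\{\Lambda\le c\}$ we have $M_\tau\ge h(\Lambda)+c$, so \eqref{eqn:os} gives
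\begin{equation}\label{eqn:budget}
\Exp\bigl(h(\Lambda)+c;\ \Lambda\le c\bigr)\le1+c .
\end{equation}

\underline{Step 2: Sorting by debt.}
Let $q(u)=\inf\{c\ge0:\Pr(\Lambda\le c)\ge u\}$ be the quantile function of $\Lambda$. It is non-decreasing, it is finite on $[0,p)$, and $q(U)$ has the law of $\Lambda$ when $U$ is uniform on $(0,1)$. For $u\in[0,p)$, take $c=q(u)$ in \eqref{eqn:budget}. The integrand is positive and $\{U\le u\}\subseteq\{q(U)\le c\}$, so
\[
\int_0^u h(q(v))\dd v+u\,q(u)\le1+q(u).
\]
That is,
\begin{equation}\label{eqn:y}
y(u):=\frac{\int_0^u h(q(v))\dd v-1}{1-u}\le q(u).
\end{equation}
The function $y$ is locally Lipschitz on $[0,p)$, and $y\ge-1$ because $h>1$. Differentiating $(1-u)y(u)$, and then using \eqref{eqn:y} and the monotonicity of $h$, we get for almost every $u$
\[
(1-u)\,y'(u)=y(u)+h(q(u))\ge y(u)+h(y(u))=g(y(u))>0 .
\]
Hence $y$ is increasing, and the substitution $\ell=y(u)$ yields
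\[
\int_0^p\frac{\dd u}{1-u}\le\int_0^p\frac{y'(u)}{g(y(u))}\dd u\le\int_{-1}^\infty\frac{\dd\ell}{g(\ell)},
\]
which is \eqref{eqn:goal}.
\end{proof}

\begin{proof}[Part II: Tightness]
Fix $\delta\in(0,1]$. Take $\beta_1=0$ and $\beta_t=\delta$ for $t\ge2$, so that $L_t=(t-1)\delta$. The fresh money in round $t$ is $a_1=1$ and $a_t=\delta$ for $t\ge2$. Let the $B_t$ be independent, with their natural filtration, and
\[
B_t=\begin{cases}g(L_t)/a_t&\text{with probability }a_t/g(L_t),\\ 0&\text{otherwise.}\end{cases}
\]
Each $B_t$ has mean $1$. Since $W_t\ge a_tB_t$, a single nonzero $B_t$ causes a crossing. Therefore
\[
1-p\le\left(1-\frac1{g(0)}\right)\prod_{k=1}^\infty\left(1-\frac{\delta}{g(k\delta)}\right)
\le\frac{g(0)-1}{g(0)}\exp\left(-\int_\delta^\infty\frac{\dd\ell}{g(\ell)}\right),
\]
where we used $1-x\le e^{-x}$ and, as $g$ is increasing, $\delta/g(k\delta)\ge\int_{k\delta}^{(k+1)\delta}\dd\ell/g(\ell)$. Letting $\delta\to0$ completes the proof.
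\end{proof}

In words, \eqref{eqn:y} is the bookkeeping from the introduction. Line up the paths by their debt at rejection, and pay each path in the first fraction $u$ its net winnings $h(\Lambda)$. The initial dollar covers part of the bill, and $y(u)$ is the average share left to the other $1-u$. Those winners need no more credit than $q(u)$, so we may impose that limit on everybody, and then nobody can owe more than $q(u)$.

\section{Further generalization: arbitrary initial wealth}

The initial dollar enters Part I only as the starting point $y(0)=-1$. Changing it gives the following statement. The case $w=0$ is the zero-wealth bound of \citet[Theorem~6.1]{wkr} for $g(0)>0$, together with its tightness.

\begin{proposition}
Let the game start from $W_0=w\ge0$, and let $g:[0,\infty)\to(w,\infty)$ be such that $g(\ell)-\ell$ is non-decreasing. Then, with the supremum over all instances,
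\[
\sup\Pr(\exists t,\ W_t\ge g(L_t))=1-\frac{g(0)-w}{g(0)}\exp\left(-\int_0^\infty\frac{\dd\ell}{g(\ell)}\right).
\]
\end{proposition}

\begin{proof}
In Part I, extend $g$ and $h$ to $[-w,0)$ by the same formulas. The right-hand side of \eqref{eqn:budget} becomes $w+c$, and the numerator of $y$ becomes $\int_0^uh(q(v))\dd v-w$. Now $h>w$ gives $y\ge-w$, and the same substitution yields \eqref{eqn:goal} with lower limit $-w$. In Part II, take $\delta\le g(0)$ and $a_1=w$; if $w=0$, skip the first bet by setting $B_1=1$.
\end{proof}

\section{Summary}

We have reproved the sharp curve-crossing bound for betting with borrowed money by elementary means. The inequality follows from optional stopping under a credit limit and one change of variables. Each hypothesis has a visible role: predictable, non-decreasing debt allows the limit to be imposed, and the monotonicity of $g(\ell)-\ell$ turns the resulting constraint into a differential inequality. Independent all-or-nothing bets, financed on a fixed schedule, show that the bound cannot be improved.

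\begin{thebibliography}{99}

\bibitem[Blackwell and Dubins(1963)]{bd}
D.~Blackwell and L.~E. Dubins.
\newblock A converse to the dominated convergence theorem.
\newblock \emph{Illinois Journal of Mathematics}, 7:508--514, 1963.

\bibitem[Carraro et~al.(2012)]{ceo}
L.~Carraro, N.~El~Karoui, and J.~Ob{\l}\'oj.
\newblock On Az\'ema--Yor processes, their optimal properties and the Bachelier-drawdown equation.
\newblock \emph{Annals of Probability}, 40:372--400, 2012.

\bibitem[Cheridito et~al.(2012)]{cnp}
P.~Cheridito, A.~Nikeghbali, and E.~Platen.
\newblock Processes of class Sigma, last passage times, and drawdowns.
\newblock \emph{SIAM Journal on Financial Mathematics}, 3:280--303, 2012. Numbering as in arXiv:0910.5493.

\bibitem[Koolen et~al.(2026)]{kpl}
W.~M. Koolen, M.~F. P\'erez-Ortiz, and T.~Lardy.
\newblock A generalisation of Ville's inequality to monotonic lower bounds and thresholds.
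\newblock \emph{Statistics and Probability Letters}, 229:110577, 2026. Numbering as in arXiv:2502.16019.

\bibitem[Lehoczky(1977)]{leh}
J.~P. Lehoczky.
\newblock Formulas for stopped diffusion processes with stopping times based on the maximum.
\newblock \emph{Annals of Probability}, 5:601--607, 1977.

\bibitem[Lenglart(1977)]{len}
E.~Lenglart.
\newblock Relation de domination entre deux processus.
\newblock \emph{Annales de l'Institut Henri Poincar\'e, Section B}, 13:171--179, 1977.

\bibitem[Nikeghbali(2006)]{nik}
A.~Nikeghbali.
\newblock A class of remarkable submartingales.
\newblock \emph{Stochastic Processes and their Applications}, 116:917--938, 2006. Numbering as in arXiv:math/0505515.

\bibitem[Ramdas et~al.(2023)]{ramdas}
A.~Ramdas, P.~Gr\"unwald, V.~Vovk, and G.~Shafer.
\newblock Game-theoretic statistics and safe anytime-valid inference.
\newblock \emph{Statistical Science}, 38:576--601, 2023.

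\bibitem[Shafer(2021)]{shafer}
G.~Shafer.
\newblock Testing by betting: A strategy for statistical and scientific communication.
\newblock \emph{Journal of the Royal Statistical Society, Series A}, 184:407--431, 2021.

\bibitem[Ville(1939)]{ville}
J.~Ville.
\newblock \emph{\'Etude critique de la notion de collectif}.
\newblock Gauthier-Villars, 1939.

\bibitem[Wang et~al.(2026)]{wkr}
H.~Wang, W.~M. Koolen, and A.~Ramdas.
\newblock Testing by betting while borrowing and bargaining.
\newblock arXiv:2407.11465, version of July 2026 (first posted July 2024).

\end{thebibliography}

\end{document}
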